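# IDENTIFICATION AND ESTIMATION OF OPTIMAL BLOCK REPLACEMENT POLICIES FROM FAILURE COUNTS AT ONE PERIOD

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A block replacement policy is run at one fixed period $T$, and only the number of failures in each block is recorded. Within the increasing failure rate class, the law of this count is shown to determine the lifetime distribution $F$ on all of $[0,T]$, provided $F$ does not vanish to infinite order at the origin. If also $F(T)<1$, the best period in $(0,T]$ can be learned without trying any other period. For regularly behaved distributions that do vanish to infinite order, and that have a positive continuous density near $T$, identification holds exactly when $\int_0 F(x)/[x^2f(x)]\,dx$ diverges. Here competing distributions are subject to a monotonicity condition near the origin. The lognormal passes this test and the inverse Gaussian fails it. For densities with $r\ge2$ bounded derivatives, positive at the origin and with a nondegenerate interior optimum, the minimax error for the optimal period after $n$ blocks is of order $(\log\log n/\log n)^r$.

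## 0. NOTATION

A lifetime distribution is a distribution function $F$ with $F(0)=0$. It has increasing failure rate (IFR) if $-\log(1-F)$ is convex on $[0,\infty)$. Its $k$-fold convolution is $F^{*k}$. A hat denotes the Laplace transform of a distribution or a density, so that $\hat F(w)=\int e^{-wx}dF(x)$. We put $m_F(s)=-\hat F'(s)/\hat F(s)$, a nonincreasing function of $s>0$. The letters $K$ and $c$ denote positive constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Kb$.

## 1. INTRODUCTION

Under a block replacement policy (BRP) with period $t$, a part is replaced at cost $C_1$ whenever it fails, and at cost $C_2\in(0,C_1)$ at times $t,2t,\dots$. If lifetimes are independent with distribution $F$ and renewal function $H=\sum_{k\ge1}F^{*k}$, the long-run cost per unit time is
$$B(t)=\frac{C_1H(t)+C_2}{t}.$$
The statistical problem is to find the minimizer $\phi^*$ of $B$ when $F$ is unknown.

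Following work of Bather (1977) and Frees (1983) on age replacement, Crowell and Sen gave a nonparametric estimator of $\phi^*$. It repeatedly revises the period, using failure times near the current estimate, and converges at rate $n^{-r/(2r+1)}$ when $H$ has $r+1$ bounded derivatives. Frees (1986) and Grübel and Pitts (1993) estimate $H$ from observed lifetimes. Ganesaraman and Kulkarni (2026) treat the sequential choice among finitely many periods as a bandit problem. All these methods require failure times or experiments with the period.

A main reason for choosing block replacement, however, is that nobody has to record when parts fail. The record it naturally leaves is the number of spares used in each block, at the period $T$ already in force. This count $N$ has the law
$$P\{N\ge k\}=p_k(F):=F^{*k}(T),\qquad k\ge0 .$$
Its mean gives the single value $B(T)$, and it might seem that even the sign of $B'(T)$ is out of reach. Such counts are ordinarily analyzed with a parametric model for $F$, as in Winkelmann (1995).

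This report shows that, under conditions near the origin only, the law of $N$ determines $F$, and hence $B$, on all of $(0,T]$. For example, a renewal process with IFR lifetimes whose count at the one time $T$ is Poisson must be a Poisson process on $[0,T]$. The counts do not depend on how $F$ behaves beyond $T$, so $\phi^*$ will always mean a minimizer over $(0,T]$.

The closest earlier results known to us are in operator theory. Buterin (2006) recovers a Volterra convolution operator from the spectrum of a known rank-one perturbation. The series $\sum z^kp_k$ is a determinant of such a perturbation, and uniqueness for smooth densities with $f(0)>0$ is close to his theorem. Our uniqueness theorem permits rough densities, densities vanishing to arbitrary finite or slowly growing order, and any behaviour away from the origin. The linearized problem, whether convolution powers span a function space on an interval, goes back to Ginsberg and Newman (1970). Our integral test is an analogue of the Müntz condition.

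Section 2 gives the identification theorem and its converse. Section 3 gives a consistent estimator in the IFR class and the minimax rate for smooth densities positive at the origin.

## 2. THE BASIC CRITERION

The following assumptions concern only some interval $(0,\epsilon]$, which may be arbitrarily short.

**A1:** $F$ has a density $f$ on $(0,\epsilon]$, and $x^{1-\gamma}f(x)$ is nondecreasing there for some $\gamma\in(0,1]$.

**A2:** A1 holds, and $\limsup_{x\downarrow0}F(x)/x^p>0$ for some finite $p$.

**A3:** $F$ has a positive $C^2$ density $f$ on $(0,\epsilon]$, and $\eta(x)=xf'(x)/f(x)$ satisfies $\eta(0+)=\infty$ and $0\le -x\eta'(x)\le K\eta(x)$.

Every IFR distribution satisfies A1 with $\gamma=\frac12$, because $x^{1/2}(1-F(x))$ increases near $0$. Also A3 implies A1. Under A2 or A3 define
$$I(F)=\int_0^\epsilon\frac{F(x)}{x^2f(x)}\,dx .$$
The Cauchy–Schwarz inequality gives $\log^2(\epsilon/x)\le I(F)\log[F(\epsilon)/F(x)]$. Thus A2 implies $I(F)=\infty$.

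**Theorem 2.1:** Let $F$ satisfy A2, or A3 with $I(F)=\infty$. Let $G$ satisfy A1. If $p_k(G)=p_k(F)$ for all sufficiently large $k$, then $G=F$ on $[0,T)$.

**Theorem 2.2:** Let $F$ satisfy A3 with $I(F)<\infty$, and have a density bounded away from zero on an open interval $\mathcal J\subset(T/2,T)$.

(a) There is a lifetime distribution $G\ne F$, equal to $F$ outside $\mathcal J$, with $p_k(G)=p_k(F)$ for all $k$.

(b) If $F$ has a continuous density on $[0,T]$ and an optimal period $\phi^*\in\mathcal J$, then $G$ can be chosen so that $\phi^*$ is not optimal for $G$.

(c) If $F$ is IFR and its failure rate has a positive continuous derivative on $\mathcal J$, then $G$ in (a) and (b) can be chosen IFR.

Since $p_1(F)=F(T)$, the theorems combine as follows.

**Corollary 2.1:** Let $F$ satisfy A2 or A3 and have a density bounded away from zero on some subinterval of $(T/2,T)$. Among distributions satisfying A1, the law of $N$ determines $F$ on $[0,T]$ if and only if $I(F)=\infty$.

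All Weibull, gamma and truncated normal distributions on $(0,\infty)$ satisfy A2. Under A3 we shall see that $I(F)$ diverges with $\int_0dx/[x\eta(x)]$. The lognormal, for which $\eta(x)\asymp\log(1/x)$, is therefore identified. Densities proportional to $\exp(-|\log x|^p)$ with $p>2$ are not. Neither are the inverse Gaussian, Birnbaum–Saunders and Fréchet distributions.

Three groups of standard facts are used in the proofs.

**Two constants** (Ransford, 1995). Let $v\le M$ be subharmonic in a domain, with upper boundary limits at most $m\le M$ on a boundary set. If that set has harmonic measure $\vartheta$ at $w$, then $v(w)\le\vartheta m+(1-\vartheta)M$.

**Canonical factorization** (Garnett, 1981). If $u\not\equiv0$ is analytic and $|u|\le1$ on $\Re w>0$, then
$$-\log|u(w)|=a\Re w+\int\mathcal G(w,\zeta)\,\nu(d\zeta),\qquad \mathcal G(w,\zeta)=\frac1{4\Re\zeta}\log\Big(1+\frac{4\Re\zeta\,\Re w}{|w-\zeta|^2}\Big).$$
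Here $a\ge0$, and $\nu$ is a positive measure on $\Re\zeta\ge0$ with $\int(1+|\zeta|^2)^{-1}d\nu<\infty$. On $\Re\zeta=0$ the kernel is $\Re w/|w-\zeta|^2$.

**Log-concave densities** (Lovász and Vempala, 2007; Johnson and Rogers, 1951). If $Y$ has a log-concave density with mean $\mu$ and variance $\sigma^2$, the density is at most $1/\sigma$, $P\{|Y-\mu|>t\sigma\}\le e^{1-t}$, and every mode is within $\sqrt3\,\sigma$ of $\mu$.

We first record a consequence of A1 when $F(x)>0$ for all $x>0$. Extend $f$ from $(0,\epsilon]$ to a function $f_0$ with $x^{1-\gamma}f_0(x)$ constant for $x\ge\epsilon$. Then $f_0(x)=x^{\gamma-1}\nu_0[0,x]$ a.e. for a finite measure $\nu_0$, and
$$\hat f_0(w)=w^{-\gamma}\int\nu_0(dy)\,e^{-wy}\int_0^\infty(wy+t)^{\gamma-1}e^{-t}dt .$$
With $s=\Re w$, this shows that $|\hat f_0(w)|\le(s/|w|)^\gamma\hat f_0(s)$ and $\hat f_0(2s)\le2^{-\gamma}\hat f_0(s)$. Moreover $\hat F(w)-\hat f_0(w)=O(e^{-\epsilon s/2})$, while $\hat F(s)=e^{-o(s)}$. Hence for large $s$,
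$$|\hat F(w)|\le\hat F(s)\big[(s/|w|)^\gamma+e^{-cs}\big],\qquad m_F(s)\ge c/s.\tag{2.1}$$

Under A3 we also use the extension $f_1$ of $f$ for which $\eta$ is constant beyond $\epsilon$, where $\epsilon$ is reduced so that $\eta(\epsilon)>0$. Let $Y_s$ have density proportional to $e^{-sx}f_1(x)$. This density is log-concave. With $\psi=\log\hat f_1$, its mean and variance are $\mu(s)=-\psi'(s)$ and $\sigma^2(s)=\psi''(s)$. Put $\kappa(s)=s\mu(s)$. Again $\hat F(w)-\hat f_1(w)=O(e^{-\epsilon s/2})$, and $m_F(s)\sim\mu(s)$.

**Lemma 2.1:** Assume A3.

(a) $c\mu/s\le\sigma^2\le\mu/s$, and $1\le\kappa(s)\uparrow\infty$.

(b) $|Ee^{i\omega Y_s}|\le(1+\omega^2\sigma^2/12)^{-1/2}$.

(c) $I(F)=\infty$ if and only if $\int^\infty ds/[s\kappa(s)]=\infty$.

**Proof:** Write $Y=Y_s$ and $Z=sY-1-\eta(Y)$. Integration by parts gives $EZ=0$, $E(YZ)=\mu$ and $EZ^2=E[sY-Y\eta'(Y)]$. The boundary terms vanish because $f$ vanishes faster than any power at $0$ and $\eta$ grows at most like a power. Thus $\kappa=1+E\eta(Y)\to\infty$ and $EZ^2\le K\kappa$. As $\eta$ is nonincreasing,
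$$s\sigma^2\le\operatorname{Cov}(Y,Z)=\mu\le\sigma(K\kappa)^{1/2}.$$
This proves (a), since $\kappa'=\mu-s\sigma^2$.

The density of $Y$ is a mixture of uniform densities on its level intervals. Their random length $L$ has $E(1/L)$ equal to the maximum of the density, which is at most $1/\sigma$. From $\sin^2t\le t^2/(1+t^2/3)$ we get $|Ee^{i\omega Y}|\le E(1+\omega^2L^2/12)^{-1/2}$. The integrand is increasing and concave in $1/L$, so Jensen's inequality gives (b).

The mode $x_s$ solves $\eta(x_s)=sx_s$. Since $\sigma=o(\mu)$, we have $\kappa(s)\sim\eta(x_s)$. Also $-d\log s/d\log x_s\asymp1$. Finally l'Hôpital's rule gives $F\sim xf/\eta$ at $0$. Both integrals in (c) therefore diverge with $\int_0dx/[x\eta(x)]$. ∎

Until Theorem 2.1 is proved, its hypotheses are in force. Since $p_k(G)>0$ for large $k$, $G$ is positive on $(0,\infty)$ and also satisfies (2.1). We may use the same $\gamma$ and $\epsilon$ for $F$ and $G$. Fix an integer $k_0>1+(T+1)/\epsilon$ with $p_k(F)=p_k(G)$ for $k\ge k_0$, and put $\Delta=\hat F-\hat G$.

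We work at certain scales $R=2^n$, called *admissible*. Each comes with a number $\kappa$ such that
$$1\le\kappa\le n^2,\qquad m_F(s)\asymp\kappa/R\ \text{ on }[R/4,8R],\qquad \hat F(8R)\ge e^{-K\log^3R}.\tag{2.2}$$
Under A3 take $\kappa=\kappa(R)$, and call $R$ admissible if $\kappa\le n^2$. Then (2.2) follows from Lemma 2.1(a).

Under A2 take $\kappa=1$. For infinitely many $l$ we have $-\log\hat F(2^l)\le Kl$. For each such $l$, some $i\in[l/2,l)$ satisfies $\log[\hat F(2^i)/\hat F(2^{i+1})]\le K$, and so $m_F(2^{i+1})\le K2^{-i}$. The scales $R=2^{i+3}$ are the admissible ones.

Below, $R$ is large and admissible, and $Q$ denotes any quantity $\exp(K\log^3R)$.

**Lemma 2.2:** Define $\tilde s$ by $\hat G(\tilde s)=\hat F(s)$. Then $|\tilde s-s|\le K\log^3R$ for $s\in[R/4,8R]$, and $m_G\asymp\kappa/R$ on $[R/2,4R]$.

**Proof:** Let $z=1/\hat F(s)\le Q$ and $U_F=\sum_{k\ge0}z^kp_k(F)$. Let $S_k$ be the renewal times. Since $ze^{-sx}dF(x)$ is a probability distribution, a change of measure gives
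$$1=E\big[z^{N+1}e^{-sS_{N+1}}\big]\le ze^{-sT}U_F.$$
In the other direction, $p_k\le e^{(s+1)T}\hat F(s+1)^k$ and (2.1) give $U_F\le Kse^{sT}$. The same bounds hold for $U_G$ with $\tilde s$ in place of $s$. As $U_F-U_G$ is a fixed polynomial in $z$, we have $U_G\sim U_F$. The first claim follows.

For the second, use $\int_{\tilde s_1}^{\tilde s_2}m_G=\int_{s_1}^{s_2}m_F$ with $(s_1,s_2)=(R/4,R/3)$ and $(5R,6R)$, and the monotonicity of $m_G$. ∎

For $s\in[R,3R]$ put $\Theta(s)=\int_{\tilde s}^se^{Tt}dt/t$. Since $\Delta(s)=\hat G(\tilde s)-\hat G(s)$, the mean value theorem gives
$$\frac{\hat G(s)}{\hat F(s)}=1+O\Big(\frac{\log^5R}{R}\Big),\qquad Q^{-1}|\Theta(s)|\le e^{Ts}|\Delta(s)|\le Q|\Theta(s)|.\tag{2.3}$$
For $x\in[R,2R]$ define
$$\beta(\omega)=\max\{|\hat F(x+i\omega)|,|\hat G(x+i\omega)|\}/\hat F(x).$$

**Lemma 2.3:** There are constants $c_0\in(0,1]$ and $K_0$ with the following property. Let $\sqrt R\le\xi\le c_0R/(4\kappa)$, let $k\in[k_0,R]$ be an integer, and suppose $\beta(\omega)\le1-K_0\kappa\xi/R$ for $|\omega|\ge c_0R/\kappa$. Then
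$$|\Delta(x+2\xi)|e^{2T\xi}\le Q\Big\{|\Delta(x+\xi)|e^{T\xi}+e^{K_0k\kappa\xi/R}\sup_\omega|\Delta(x+i\omega)|\beta(\omega)^{k-1}+e^{-R^{3/2}}\Big\}.\tag{2.4}$$

**Proof:** Fix $s\in[x+\xi,x+2\xi]$ and $z=1/\hat F(s)$. Let $(L,\tau)$ stand for $(F,s)$ or $(G,\tilde s)$. Then $z\hat L(\tau)=1$ and $\tau\in[x+\xi/2,x+3\xi]$.

We first locate the zeros of $1-z\hat L$ in the strip $x\le\Re w\le x+4\xi$. On $|w-\tau|\le R/(2\kappa)$ we have $|z\hat L|\le K$. Since $m_L(\tau)\asymp\kappa/R$, Cauchy's estimate shows that for small $c_0$,
$$|1-z\hat L(w)|\ge c(\kappa/R)|w-\tau|\quad\text{when }|w-\tau|\le2c_0R/\kappa .$$
This covers the part of the strip where $|\Im w|\le c_0R/\kappa$. In the rest of the strip, with $\omega=\Im w$ and $K_0$ large,
$$|z\hat L(w)|\le z|\hat L(x+i\omega)|+z[\hat L(x)-\hat L(x+4\xi)]\le\beta(\omega)+K\kappa\xi/R\le1-\kappa\xi/R .$$
Hence $\tau$ is the only zero in the strip, and $|1-z\hat L|\ge1/Q$ on both of its edges.

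The function $Z_L(t)=\sum_{j\ge k}z^jL^{*j}(t)$ has Laplace transform $\chi(z\hat L(w))/w$ for $\Re w>\tau$, where $\chi(y)=y^k/(1-y)$. By hypothesis $Z_F(T)=Z_G(T)$.

To make the inversion integral converge absolutely, we average $Z_L$ over $[T,T+\delta_0]$, where $\delta_0=e^{-R^2}$. If $j\ge k_0$ and $S_j\le T+1$, some summand is less than $\epsilon$. So A1 gives
$$L^{*j}(T+\delta_0)-L^{*j}(T)\le Kj\delta_0^\gamma L^{*(j-1)}(T+1)\le Kj\delta_0^\gamma e^{KR}\hat L(x+4\xi)^{j-1}.$$
Averaging therefore changes $Z_L(T)$ by $O(e^{-cR^2})$. Invert on the right edge of the strip and move the contour to the left edge. This gives
$$Z_L(T)=\frac{e^{T\tau}}{\tau m_L(\tau)}+\frac1{2\pi i}\int_{\Re w=x}e^{Tw}\,\frac{e^{\delta_0w}-1}{\delta_0w^2}\,\chi(z\hat L(w))\,dw+O(e^{-cR^2}).$$

Subtract the formulas for $F$ and $G$. Since $d\tilde s/ds=m_F(s)/m_G(\tilde s)$, the residue terms differ by $\Theta'(s)/m_F(s)$. On the contour,
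$$|\chi(z\hat F)-\chi(z\hat G)|\le Q\,|\Delta|\,\beta^{k-1}e^{K_0k\kappa\xi/R},\qquad \int\frac{|e^{\delta_0w}-1|}{\delta_0|w|^2}|dw|\le KR^2 .$$
Integrating the resulting bound for $\Theta'$ over $[x+\xi,x+2\xi]$ and using (2.3) proves (2.4). ∎

A first application of the lemma gives control of $\beta$. Take $\xi=\sqrt R$ and $k=k_0$. The hypothesis holds because (2.1) and (2.3) give $\beta\le1-c/\kappa^2$ for $|\omega|\ge c_0R/\kappa$. As $|\Delta|\le2$, we obtain $|\Delta|\le Qe^{-T\sqrt R}$ on $[3R/2,2R]$. The two-constants theorem, in the half-plane slit along this segment, then gives
$$|\Delta(x+i\omega)|\le e^{-c\sqrt R}\qquad(R\le x\le2R,\ |\omega|\le R).$$

Put $\Lambda(\omega)=\min(1,\kappa\omega^2/R^2)+\log^+(|\omega|/R)$. For some $c_1>0$ and all $x\in[R,2R]$ it follows that
$$\beta(\omega)\le\max\{(1+R^{-1})e^{-c_1\Lambda(\omega)},\ e^{-c_1R}\}.\tag{2.5}$$
Indeed, for $|\omega|\le R$ the bound for $\hat F$ comes from (2.1) under A2 and from Lemma 2.1(a),(b) under A3. The estimate for $\Delta$ transfers it to $\hat G$. For $|\omega|>R$ use (2.1) for both distributions, together with (2.3).

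The next lemma finds a point near which a bounded analytic function varies too little to offset this decay. It is where the divergence of $I(F)$ enters.

**Lemma 2.4:** Let $u$ be analytic with $|u|\le1$ on $\Re w>0$, and real on the real axis. Suppose $e^{aw}u(w)$ is unbounded for every $a>0$, and put $V=-\log|u|$. Given $\theta\in(0,\frac12]$ and $\delta>0$, there are arbitrarily large admissible $R$ and points $x\in[R,2R]$ such that, with $\xi=\theta R/\kappa^2$,

(a) $V(x)\le R$;

(b) $|V(x+j\xi)-V(x)|\le\delta\xi$ for $j=1,2$;

(c) $V(x)-V(x+i\omega)\le\delta[R/\kappa^2+(R/\kappa)\Lambda(\omega)]$ for all real $\omega$.

**Proof:** The canonical factorization of $u$ has no linear term. Put
$$\rho(R)=\int\frac{R^2\,\nu(d\zeta)}{(R^2+|\zeta|^2)^2},\qquad\rho_*(R)=\int\frac{\nu(d\zeta)}{R^2+|\zeta|^2}.$$
Then $\sum_{i\ge1}\rho(2^i)<\infty$ and $\rho_*(R)\to0$. For any $\delta'\in(0,1)$ there are arbitrarily large admissible $R$ with
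$$\sum_{0\le l<p}\rho(2^lR)\le\delta'p/\kappa\qquad\text{for all }p\ge1.\tag{2.6}$$
This is immediate under A2. Under A3, Lemma 2.1(c) shows that the sums
$$\sum_{1\le i<n}[\delta'/\kappa(2^i)-\rho(2^i)-i^{-2}]$$
tend to infinity. For infinitely many $n$, therefore, no later sum is smaller than the $n$-th. For these $n$ we have $\kappa(2^n)\le n^2$, and (2.6) holds because $\kappa(\cdot)$ is nondecreasing.

Let Av denote the average over $x\in[R,2R]$. If $\zeta$ is at distance at least $R/2$ from $[R,3R]$, then $\mathcal G(x,\zeta)/R$ and $|\partial_x\mathcal G(x,\zeta)|$ are at most $K/(R^2+|\zeta|^2)$ on that segment. For the other $\zeta$ we have $\Re\zeta\asymp|\zeta|\asymp R$, and we integrate $\mathcal G=(2\Re\zeta)^{-1}\log|(x+\bar\zeta)/(x-\zeta)|$ directly. For $0<t\le R$ the result is
$$\operatorname{Av}V\le KR\rho_*(R),\qquad \operatorname{Av}|V(x+t)-V(x)|\le Kt[\rho_*(R)+\rho(R)\log(2+R/t)].\tag{2.7}$$
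For $t=\xi$ or $2\xi$, the last bracket is at most $o(1)+K\delta'$, where $K$ depends on $\theta$.

Next, $V(x+i\omega)=V(x-i\omega)$, and for fixed $\Re w$ the kernel $\mathcal G$ is convex in $|w-\zeta|^2$. Hence
$$V(x)-V(x+i\omega)\le\Psi(x,\omega^2):=\int\nu(d\zeta)\int_0^{\omega^2}\frac{x\,dt}{(|x-\zeta|^2+t)(|x+\bar\zeta|^2+t)} .$$
Split the integral at $|\zeta|=4R$ and use $\int_{\mathbb R}\log(1+\omega^2/y^2)dy=2\pi|\omega|$. This gives
$$\operatorname{Av}\Psi(x,\omega^2)\le K|\omega|\rho(R)\qquad(|\omega|\le R).$$

By Markov's inequality, some $x$ satisfies five of these average bounds at once, up to a factor $6$: the bound for $V$, those for $t=\xi,2\xi$, and those for $\omega=R/\kappa,R$. For small $\delta'$ this $x$ satisfies (a) and (b).

Since $\Psi$ is increasing and concave in $\omega^2$, for $|\omega|\le R$ we have
$$\Psi(x,\omega^2)\le K\delta'\min\{R/\kappa^2+\omega^2/R,\ R/\kappa\}.$$
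For $l\ge0$, the range $4^lR^2\le t\le4^{l+1}R^2$ contributes at most $KR\rho(2^lR)$ to $\Psi$. Thus (2.6) gives (c) for all $\omega$ when $\delta'$ is small. ∎

**Proof of Theorem 2.1:** Suppose $a=\inf\{t:F(t)\ne G(t)\}<T$. Put $b=T-a$ and $u(w)=\frac12e^{aw}\Delta(w)$. Then $|u|\le1$. If $e^{a'w}u(w)$ were bounded for some $a'>0$, the Paley–Wiener theorem applied to $\Delta(w)/w$ would give $F=G$ on $[0,a+a')$. So Lemma 2.4 applies to $u$.

Let $\theta_1=\min\{1,b/(2K_0)\}$, $k=\lfloor\theta_1R/\kappa\rfloor$ and $\xi=\theta R/\kappa^2$. By (2.5), $\beta\le1-c/\kappa$ for $|\omega|\ge c_0R/\kappa$. We can therefore fix $\theta\le\frac12$ so small that Lemma 2.3 applies at all large admissible scales. Choose $R$ and $x$ by Lemma 2.4 with $\delta=\min(c_1\theta_1/2,\ b\theta/8)$.

By (2.5) and parts (c) and (a) of that lemma,
$$\sup_\omega|u(x+i\omega)|\beta(\omega)^{k-1}\le\max\{|u(x)|e^{1+b\xi/8},\ e^{-c_1R(k-1)}\}=|u(x)|e^{1+b\xi/8}.$$
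Divide (2.4) by $|\Delta(x)|\ge e^{-KR}$ and use part (b). We obtain
$$e^{(2b-\delta)\xi}\le Q\{e^{(b+\delta)\xi}+e^{5b\xi/8}+1\}.$$
Thus $e^{3b\xi/4}\le Q$. This is false for large $R$, because $\xi\ge\sqrt R$. ∎

We turn to Theorem 2.2, and assume from now on A3 and $I(F)<\infty$. Fix $0<x_0<x_1<T$. For $x\in[x_0,x_1]$ and large real $j$, define
$$j\mu(s_j(x))=x,\qquad\Gamma_j(x)=xs_j(x)+j\psi(s_j(x)),\qquad\lambda_j=s_j(x_1),\qquad\kappa_j=\lambda_j/j .$$
Then $\partial_x\Gamma_j=s_j$ and $\partial_j\Gamma_j=\psi(s_j)$. By Lemma 2.1(a), the derivative of $\log s_j(x)$ with respect to $\log(j/x)$ lies in $[1,K]$. Consequently
$$s_j(x)\asymp\lambda_j\asymp\lambda_{2j},\quad s_{j+1}(x)-s_j(x)\asymp\kappa_j\uparrow\infty,\quad j\sigma(s_j(x))\asymp\kappa_j^{-1/2},\quad\lambda_j\le j^K.\tag{2.8}$$
Lemma 2.1(c) gives $\sum1/\lambda_j<\infty$.

Let $W_j(x)=\frac12\int_{[0,x]}(x-y)^2dF^{*j}(y)$, so that $W_j''=F^{*j}$. Chernoff's bound shows that $F^{*j}(x)$ and $W_j(x)$ are at most $Ke^{\Gamma_j(x)}$. The next lemma is a saddle point approximation in the manner of Daniels (1954), extended to complex arguments.

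**Lemma 2.5:** There is $c_2>0$ such that, for $x\in[x_0,x_1]$ and large $j$, the functions $s_j$ and $\Gamma_j$ extend analytically to the disc $|y-x|\le c_2\kappa_j^{-1/2}$, with $|\psi''(s_j(y))/\psi''(s_j(x))-1|\le\frac14$. For integer $j$ there is an entire function $\tilde W_j$, depending on $x$, such that

(a) $|\tilde W_j(y)|\le K\lambda_j^{-5/2}|e^{\Gamma_j(y)}|$ on the disc, and $|\tilde W_j(x)|\ge c\lambda_j^{-5/2}e^{\Gamma_j(x)}$;

(b) $|W_j(y)-\tilde W_j(y)|\le e^{-cj}\lambda_j^{-5/2}e^{\Gamma_j(y)}$ for real $y$ in the disc.

**Proof:** Write $s=s_j(x)$, $\sigma=\sigma(s)$ and $w=s+\tau/\sigma$. By the tail bound for log-concave densities, $\psi(w)$ is analytic for $\tau$ in a fixed disc. Uniformly there,
$$yw+j\psi(w)=ys+j\psi(s)+j[v\tau+\tau^2/2+O(|\tau|^3)],\qquad v=\frac{y-x}{j\sigma}.$$
For small $|v|$ there is a unique nearby saddle point $\tau_0=-v+O(|v|^2)$, analytic in $v$. This gives the extensions.

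Take a small $c_3>0$, then $c_2$ much smaller, and set
$$\tilde W_j(y)=\frac1{2\pi i}\int_{s-ic_3/\sigma}^{s+ic_3/\sigma}e^{yw+j\psi(w)}w^{-3}dw .$$
Move the path to the vertical segment through $\tau_0$, joined horizontally to the old endpoints. On the vertical part the exponent has real part at most $\Re\Gamma_j(y)-j|\tau-\tau_0|^2/4$. On the horizontal parts it is at most $\Re\Gamma_j(y)-cj$. Also $|w|\asymp s$, because $s\sigma\to\infty$, and $(s^3\sigma\sqrt j)^{-1}\asymp\lambda_j^{-5/2}$. This proves the upper bound in (a). Laplace's method at $y=x$ gives the lower bound.

If $dF$ is replaced by $f_1dx$, then $W_j(y)$ is the same integral over the whole line $\Re w=s$. By Lemma 2.1(b), the omitted part is at most $e^{ys+j\psi(s)-cj}$, with $c$ depending on $c_3$. The replacement itself changes $W_j(y)$ by at most
$$Ke^{ys}\big[(\hat f_1(s)+Ke^{-\epsilon s/2})^j-\hat f_1(s)^j\big]\le e^{ys+j\psi(s)-cs}.$$
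Since $ys+j\psi(s)-\Gamma_j(y)=O(j|v|^2)$ and $j\ll s\le j^K$, part (b) follows. ∎

The following inequality is an analogue of that of Clarkson and Erdős (1943) for Müntz polynomials. Its proof borrows the maximal term method of Wiman and Valiron (see Hayman, 1974) and the averaging argument of Ingham (1936).

**Lemma 2.6:** There are $j_0$ and $K$ such that every finite sum $g=\sum_{j\ge j_0}a_jW_j$ satisfies
$$\sum_j|a_j|F^{*j}(x_0)\le K\|g\|_{L^2(x_0,x_1)} .$$

**Proof:** We choose large constants $A$, $M$ and $j_0$, in that order. Until the last step, $c$ and $K$ depend on none of them, and $K_A$ depends only on $A$.

(i) *Weights.* Define $y_j\uparrow(x_0+x_1)/2$ by $y_{j+1}-y_j=M/\lambda_j$. This is possible because $\sum1/\lambda_j<\infty$. For large $j_0$ we have $y_j\ge x_0+(x_1-x_0)/4$ for $j\ge j_0$. Let $\ell_j=\Gamma_j+\pi_j$, where the constants $\pi_j$ are fixed by
$$\ell_{j_0}(y_{j_0})=Mj_0,\qquad \ell_{j+1}(y_j)=\ell_j(y_j).$$
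Then $Mj\le\ell_j(y_j)\le KMj$ and $\ell_{j+1}(y)-\ell_j(y)=\int_{y_j}^y(s_{j+1}-s_j)$. Summing this identity and using (2.8), we get for $j,J\ge j_0$
$$\ell_j(y_J)-\ell_J(y_J)\le K-cM(j-J)^2/J\qquad(J/2\le j\le2J).\tag{2.9}$$
In the same way, for large $M$ and real $y$ with $|y-y_J|\le K/\kappa_J$,
$$\ell_j(y)-\ell_J(y)\le-cM(j+J)\qquad(j\notin[J/2,2J]).\tag{2.10}$$
Put $b_j=a_j\lambda_j^{-5/2}e^{-\pi_j}$, and normalize so that $\max|b_j|=|b_J|=1$. We show that $\|g\|_{L^2}\ge1$.

(ii) *A local variable.* Let $t(y)=\psi(s_J(y))-\psi(s_J(y_J))$. Its derivative is $y/[J^2\psi''(s_J(y))]$. By Lemma 2.5 it has an analytic inverse $y(t)$ on $|t|\le t_0=c\sqrt{\kappa_J}$. This inverse is real for real $t$, and $|y'(t)|\asymp1/\kappa_J$.

Let $j=J+n\in[J/2,2J]$. On this disc, $\partial_j^2\Gamma_j=-y^2/[j^3\psi''(s_j(y))]=O(\kappa_J/J)$. Hence $\Gamma_j-\Gamma_J$ differs from an affine function of $t$ by $O(n^2\kappa_J/J)$. By Cauchy's estimate, its second $t$-derivative is $O(n^2/J)$ on $|t|\le t_0/2$. Its first derivative at $0$ is the real number $\theta_n=(s_j-s_J)(y_J)\,y'(0)$, and $|\theta_n|\asymp|n|$.

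Form the $\tilde W_j$ with $x=y_J$. By (2.9) and Lemma 2.5(a), on $|t|\le t_0/2$,
$$P(t):=e^{-\ell_J(y(t))}\sum_{J/2\le j\le2J}a_j\tilde W_j(y(t))=\sum_ne^{\theta_nt}q_n(t),\qquad|q_n(t)|\le Ke^{(K|t|^2-cM)n^2/J},$$
with analytic $q_n$. Moreover $|q_0(0)|\ge c$ and $q_0(t)=q_0(0)+O(|t|/t_0)$.

(iii) *The maximal term is not cancelled.* Take $M$ so large that $|q_n|\le Ke^{-cMn^2/J}$ on $|t|\le3A$. Let $\varpi$ be a smooth probability density with compact support in $(-1,1)$. Two integrations by parts give
$$\Big|\int e^{i\theta_nA\tau}q_n(iA\tau)\varpi(\tau)\,d\tau\Big|\le K(nA)^{-2}\qquad(n\ne0).$$
For large $A$ and $j_0$ the term $n=0$ dominates, and so $\max_{|t|\le A}|P|\ge c$. On the other hand,
$$\max_{|t|\le3A}|P|\le K\sum_ne^{KA|n|-cMn^2/J}\le e^{K_AJ/M}.$$
The two-constants theorem, in the disc $|t|<3A$ slit along $[-1,1]$, gives $\max_{[-1,1]}|P|\ge e^{-K_AJ/M}$. With Cauchy's bound for $P'$ and a larger $K_A$, it follows that $|P|\ge e^{-K_AJ/M}$ on a subinterval of $[-1,1]$ of length $e^{-K_AJ/M}$.

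(iv) *Conclusion.* By Lemma 2.5(b), Chernoff's bound and (2.10),
$$|g(y(t))e^{-\ell_J(y(t))}-P(t)|\le e^{-cJ}\qquad(-1\le t\le1)$$
for large $M$. Also $\ell_J(y(t))\ge(M-K)J$ there. Choosing $M$ large relative to $K_A$ gives $\|g\|_{L^2}\ge1$. Finally,
$$\sum_j|a_j|F^{*j}(x_0)\le\sum_jj^Ke^{\ell_j(x_0)}\le\sum_jj^Ke^{KMj-\lambda_j(x_1-x_0)/4}.$$
The last sum does not depend on $g$, and is finite because $\lambda_j/j\to\infty$. ∎

**Proof of Theorem 2.2:** Let $dG(y)=dF(y)+\chi(T-y)dy$, with $\chi$ supported in $T-\mathcal J\subset(0,T/2)$. Two factors of the perturbation contribute nothing on $[0,T]$. Therefore, exactly,
$$p_{j+1}(G)-p_{j+1}(F)=(j+1)\int\chi(x)F^{*j}(x)\,dx\qquad(j\ge0).\tag{2.11}$$

Choose $x_0<x_1$ in $T-\mathcal J$. Let $\mathcal C$ be the space of smooth functions with compact support in $(T-\mathcal J)\cap(0,x_0)$. By Lemma 2.6 and the Riesz representation theorem, each $\chi_0\in\mathcal C$ determines linearly a function $v_1\in L^2(x_0,x_1)$ with
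$$\|v_1\|_{L^2}\le K\|\chi_0\|_{L^1},\qquad \int v_1W_j=\int\chi_0F^{*j}\quad(j\ge j_0).$$
Thus $v=\chi_0''-v_1$ is orthogonal to $W_j$ for $j\ge j_0$.

Orthogonality of $v$ to $1,x,W_0,\dots,W_{j_0-1}$ amounts to the vanishing of finitely many $L^1$-continuous linear functionals of $\chi_0$. Let $\mathcal C_0$ be their common kernel, which is infinite dimensional. For $\chi_0\in\mathcal C_0$, the second primitive $\chi$ of $v$ is $C^1$, has compact support in $T-\mathcal J$, and equals $\chi_0$ on $(0,x_0)$. It makes (2.11) vanish for all $j$. In particular $\int\chi=0$, so a small nonzero multiple defines a lifetime distribution. This proves (a). A small enough multiple also keeps the derivative of the failure rate positive on $\mathcal J$, which proves (c).

For (b), let $h=H'$ and
$$D(t)=t^2B'(t)=C_1[th(t)-H(t)]-C_2 .\tag{2.12}$$
On $[0,T]$, $h_G-h_F$ is the convolution of $\chi(T-\cdot)$ with $\sum_j(j+1)dF^{*j}$. That measure is a unit mass at $0$ plus a bounded density. Hence $D_G(\phi^*)$ equals $C_1\phi^*\chi_0(T-\phi^*)$ plus an $L^1$-continuous linear functional of $\chi_0$. Point evaluation is not $L^1$-continuous, so $D_G(\phi^*)$ is not a linear combination of the functionals defining $\mathcal C_0$. It is therefore nonzero for some $\chi_0\in\mathcal C_0$, and then $\phi^*$ is not a stationary point of $B_G$. ∎

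## 3. ESTIMATION AND THE RATE OF CONVERGENCE

Let $N_1,\dots,N_n$ be the counts in the first $n$ blocks, and let $\bar p_{kn}$ be the fraction of them that are at least $k$. Let $F_n$ be an IFR distribution $G$ which minimizes $\sum_k2^{-k}|p_k(G)-\bar p_{kn}|$ to within $1/n$. Let $\phi_n$ minimize the cost function of $F_n$ over $(0,T]$ to within $1/n$. No smoothing parameter is involved.

**Theorem 3.1:** Let $F$ be IFR with $F(T)<1$, and let it satisfy A2, or A3 with $I(F)=\infty$. Then almost surely $F_n\to F$ uniformly on $[0,T]$ and $B(\phi_n)\to\min_{(0,T]}B$. If $\phi^*$ is unique, then $\phi_n\to\phi^*$ a.s.

**Proof:** By the strong law and the choice of $F_n$, almost surely $p_k(F_n)\to p_k(F)$ for every $k$. In particular $F_n(T)\to F(T)<1$. The convex functions $-\log(1-F_n)$ are thus eventually bounded on $[0,T]$, and every subsequence has a further subsequence converging pointwise there.

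The limit defines a distribution $G$ on $[0,T]$, with its remaining mass placed beyond $T$. It satisfies A1 and is continuous on $[0,T)$. For $k\ge2$, $G^{*k}$ has no atom at $T$, so $p_k(G)=\lim p_k(F_n)=p_k(F)$. Theorem 2.1 gives $G=F$ on $[0,T)$. Hence $F_n\to F$ on $[0,T]$, uniformly because $F$ is continuous there.

With $q=\max\{F_n(T),F(T)\}$ we have $|F_n^{*k}-F^{*k}|\le kq^{k-1}\sup_{[0,T]}|F_n-F|$ on $[0,T]$. So the renewal functions converge uniformly. All the cost functions are at least $C_2/t$, which keeps $\phi_n$ away from $0$. The remaining assertions follow. ∎

For a rate we use the following assumption, with an integer $r\ge2$, a number $d>0$, and $D$ as in (2.12).

**A4:** $F$ has a $C^r$ density on $[0,T]$, with $f(0)\ge d$ and $|f^{(j)}|\le1/d$ for $0\le j\le r$. The optimum $\phi^*$ is unique and lies in $(d,T-d)$, and $(t-\phi^*)D(t)\ge d(t-\phi^*)^2$ on $[d,T-d]$.

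**Theorem 3.2:** Fix $T$, $C_1$, $C_2$ and $r\ge2$. For every sufficiently small fixed $d$, as $n\to\infty$,
$$\inf_{\hat\phi}\ \sup_{F\text{ satisfying A4}}E|\hat\phi-\phi^*|\asymp\Big(\frac{\log\log n}{\log n}\Big)^r ,$$
where the infimum is over all estimators based on $N_1,\dots,N_n$.

Comparison with the polynomial rate of Crowell and Sen shows what is lost by having only counts at one period. The upper bound rests on a stability estimate. Put $k_n=\lfloor\log n/(4\log\log n)\rfloor$.

**Lemma 3.1:** Let $F$ and $G$ satisfy A4, with densities $f$ and $g$. If $n$ is large and $\sup_k|p_k(F)-p_k(G)|\le n^{-1/3}$, then $|f-g|\le Kk_n^{-r}$ on $[0,T-d]$.

**Proof:** Extend $f$ and $g$ from $[0,T]$ to real $C^r$ functions on $[0,\infty)$ that vanish beyond $T+1$ and have bounded norms. Put $\Delta=\hat f-\hat g$.

Integration by parts gives $\hat f(w)=f(0)/w+O(|w|^{-2})$. So on a half-plane $\Re w\ge s_1$, the function $A_f=1/\hat f$ equals $w/f(0)+O(1)$. By Cauchy's estimate we may also assume $\Re A_f'\ge c$ and $|A_f'|\le K$ there. For $z$ above a constant $z_0$, the equation $A_f=z$ thus has exactly one root $\tau_f(z)$ in this half-plane. The root is real and $\tau_f\asymp z$. On $\Re w=s_1$ we have $|A_f-z|\ge c(z+|w|)$. Moving the inversion contour to this line gives
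$$\sum_{k\ge1}z^kp_k(F)=\frac1{2\pi i}\int\frac{ze^{Tw}\,dw}{w(A_f(w)-z)}=z\tau_f'(z)\frac{e^{T\tau_f}}{\tau_f}+O(\log z).$$

Since $p_k\le(T/d)^k/k!$, splitting the sum at $k_n$ shows that $\sum z^k|p_k(F)-p_k(G)|\le K$ for $z\le dk_n/(e^2T)$. Subtract the formulas for $F$ and $G$, divide by $z$, and integrate from $z_0$. In this range of $z$ we get
$$\Big|\int_{\tau_g}^{\tau_f}e^{Tt}\,dt/t\Big|\le K\log^2z.$$
It follows first that $|\tau_f-\tau_g|\le K$, and then that $|\tau_f-\tau_g|\le Kz(\log z)^2e^{-T\tau_f}$. Now $\Delta(\tau_f)=\hat g(\tau_g)-\hat g(\tau_f)$, and $|\hat g'|\le Kz^{-2}$ between the roots. Hence, with $R=ck_n$,
$$|\Delta(s)|\le Ke^{-Ts}\qquad(0\le s\le R).\tag{3.1}$$

Apply the two-constants theorem to $\log|e^{Tw}\Delta(w)|$ in each of the two quarter discs of radius $R$ in the right half-plane. The function is at most $K$ on the straight sides and at most $K+TR$ on the arc. For $|w|\le R/2$ the arc has harmonic measure at most $K\Re w\,|\Im w|/R^2$. So, with $\Omega=cR$ and $c$ small,
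$$|\Delta(w)|\le Ke^{-(T-d/2)\Re w}\qquad(|w|\le\Omega,\ \Re w\ge0).$$

Set $\delta=f-g$, extended by zero to the negative axis. Let $\mathcal K$ be the kernel with Fourier transform $[1-(\omega/\Omega)^{4r}]_+^{r+2}$. Then
$$\delta*\mathcal K(y)=\frac1{2\pi i}\int_{-i\Omega}^{i\Omega}e^{yw}\Delta(w)[1-(w/\Omega)^{4r}]^{r+2}dw .$$
Move the path to the right semicircle, on which the bracket is $O(\Re w/\Omega)$. This gives $|\delta*\mathcal K(y)|\le K\Omega^{-r-2}$ for $0\le y\le T-d$.

It remains to compare $\delta*\mathcal K$ with $\delta$. We have
$$\Delta(s)=\sum_{j<r}\delta^{(j)}(0+)s^{-j-1}+O(s^{-r-1}).$$
So (3.1) on $[R/2,R]$ gives $|\delta^{(j)}(0+)|\le KR^{j-r}$. Subtract from $\delta$ its Taylor polynomial at $0+$, smoothly cut off to $[0,1/R]$. The subtracted function is $O(R^{-r})$, and the remainder has a bounded $r$-th weak derivative on the whole line. The kernel has integral $1$, bounded $L^1$ norm, vanishing moments of orders $1,\dots,r-1$, and $r$-th absolute moment $O(\Omega^{-r})$. Hence $|\delta-\delta*\mathcal K|\le KR^{-r}$. ∎

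**Proof of Theorem 3.2:** For the upper bound, choose $G$ satisfying A4 which minimizes $\sup_k|p_k(G)-\bar p_{kn}|$ to within $1/n$, and let $\hat\phi$ be its optimal period. By the Dvoretzky–Kiefer–Wolfowitz inequality, the hypothesis of Lemma 3.1 fails with probability at most $K\exp(-cn^{1/3})$.

The difference $h_F-h_G$ is the convolution of $f-g$ with the two renewal measures, each including its unit mass at $0$. Their masses on $[0,T]$ are at most $e^{T/d}$. So when the lemma applies,
$$d\,|\hat\phi-\phi^*|\le|D_F(\hat\phi)-D_G(\hat\phi)|\le Kk_n^{-r}.$$

For the lower bound, let $y_0\in(0,1)$ solve $(y-1)e^y+1=C_2/C_1$. Choose $\phi^*$ with $T\max(y_0,\frac12)<\phi^*<T$. Put $\lambda=y_0/\phi^*$, so that $\lambda T<1$, and let $F$ be uniform on $[0,1/\lambda]$. On $[0,T]$ we have $F^{*j}(t)=(\lambda t)^j/j!$ and $H(t)=e^{\lambda t}-1$. Thus $D(\phi^*)=0$ and $D'>0$ on $(0,T]$.

Fix $\ell>0$ with $[\phi^*-\ell,\phi^*+\ell]\subset(T/2,T)$, and a smooth $\varpi$ with compact support in $(-\frac12,\frac12)$ and $\varpi(0)=1$. For even $k$, let $G$ have density $f+k^{-r}v_k$, where
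$$v_k(y)=\binom k{k/2}^{-1}\sum_{i=0}^k(-1)^i\binom ki\,\varpi\Big(\frac{k(y-\phi^*)}{\ell}-i+\frac k2\Big).$$
Then $|v_k(\phi^*)|=1$ and $|v_k^{(j)}|\le Kk^j$ for $j\le r$. The primitive of $v_k$ is $O(1/k)$, because the partial alternating sums of the binomial coefficients are $\pm\binom{k-1}{i}$. Being a $k$-th difference, $v_k$ is orthogonal to all polynomials of degree less than $k$.

As in the proof of Theorem 2.2(b), $k^r(h_G-h_F)$ is $v_k$ plus the convolution of $v_k$ with a function that is smooth on $[0,T]$. Hence $D_G\to D_F$ in $C^1[0,T]$, the two agree on $[0,T/2]$, and $|D_G(\phi^*)|\sim C_1\phi^*k^{-r}$. For small fixed $d$ and large $k$, both distributions therefore satisfy A4, and their optimal periods differ by at least $ck^{-r}$.

By (2.11), $p_j(G)=p_j(F)$ for $j\le k$. The total variation distance between the two laws of $N$ is thus at most $p_k(F)\le1/k!$. Let $k$ be the least even integer with $k!\ge2n$, so that $k\sim\log n/\log\log n$. The two laws of $(N_1,\dots,N_n)$ are then at distance at most $\frac12$. Every estimator therefore has expected error at least $ck^{-r}$ under one of them. ∎

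## REFERENCES

Bather, J. A. (1977). On the sequential construction of an optimal age replacement policy. *Bull. Int. Statist. Inst.* 47, 253–266.

Buterin, S. A. (2006). Inverse spectral reconstruction problem for the convolution operator perturbed by a one-dimensional operator. *Math. Notes* 80, 631–644.

Clarkson, J. A. and Erdős, P. (1943). Approximation by polynomials. *Duke Math. J.* 10, 5–11.

Crowell, J. I. and Sen, P. K. Estimation of optimal block replacement policies. Report, University of North Carolina, Chapel Hill.

Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.* 25, 631–650.

Frees, E. W. (1983). On construction of sequential age replacement policies via stochastic approximation. Institute of Statistics Mimeo Series 1525, University of North Carolina.

Frees, E. W. (1986). Nonparametric renewal function estimation. *Ann. Statist.* 14, 1366–1378.

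Ganesaraman, A. and Kulkarni, V. (2026). Data driven block replacement scheduling. arXiv:2607.15229.

Garnett, J. B. (1981). *Bounded Analytic Functions.* Academic Press, New York.

Ginsberg, J. I. and Newman, D. J. (1970). Generators of certain radical algebras. *J. Approx. Theory* 3, 229–235.

Grübel, R. and Pitts, S. M. (1993). Nonparametric estimation in renewal theory I: the empirical renewal function. *Ann. Statist.* 21, 1431–1451.

Hayman, W. K. (1974). The local growth of power series: a survey of the Wiman–Valiron method. *Canad. Math. Bull.* 17, 317–358.

Ingham, A. E. (1936). Some trigonometrical inequalities with applications to the theory of series. *Math. Z.* 41, 367–379.

Johnson, N. L. and Rogers, C. A. (1951). The moment problem for unimodal distributions. *Ann. Math. Statist.* 22, 433–439.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358.

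Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

Winkelmann, R. (1995). Duration dependence and dispersion in count-data models. *J. Bus. Econ. Statist.* 13, 467–474.
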